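# Differential Privacy Guarantees for Entire Langevin Trajectories: A Reduction to Independent Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden-state analyses show that the last iterate of noisy gradient descent stays private however long training runs. We study outputs computed from the whole hidden trajectory. We prove that, whatever the computation, the trajectory can be replaced in the privacy analysis by independent releases, each about as private as a single iterate. It follows that a model chosen by a circuit of depth $h$, or by a stopping rule with $h$ memory states, has a privacy loss that grows with the training time $T$ as $\log^{h+1/2}T$, where composition gives $\sqrt T$. The bounds do not depend on the dimension. Both the reduction and the exponent $h+1/2$ are optimal.

## 1 Introduction

Differential privacy (Dwork & Roth, 2014) limits what a trained model reveals about any one record. For noisy gradient methods it is usually proved by composition (Dwork et al., 2010). This permits any use of the iterates, but the privacy loss grows as the square root of the training time.

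Hiding the iterates removes this growth. Following Feldman et al. (2018), convergent bounds were proved for strongly convex losses by Chourasia et al. (2021) and Ye & Shokri (2022), and for convex losses on bounded sets by Altschuler & Talwar (2022). Bok et al. (2024) found exact constants, and Asoodeh & Diaz (2023) and Chien & Li (2024) weakened the assumptions. These analyses cover iterates whose index does not depend on the trajectory.

Ryffel et al. (2022) study stochastic gradient Langevin dynamics (DP-SGLD) with arbitrary step sizes, and observe that multi-party computation keeps the iterates hidden. A multi-party protocol can also compute on these iterates before it opens a model, and there is a reason to do so. The utility analysis of Ryffel et al. for decreasing step sizes controls the mean risk along the trajectory. It therefore certifies the best iterate, while their privacy analysis concerns the last one. This raises a general question: which computations on a hidden trajectory keep its privacy guarantee?

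For *independent* private mechanisms, several computations are known to cost much less than composition. Examples are selecting the best candidate and reporting only the positive tests (Liu & Talwar, 2019; Papernot & Steinke, 2022; Cohen & Lyu, 2023). These results do not apply to iterates that depend on each other through a hidden state.

**Contributions.** We reduce the question for trajectories to the question for independent releases. In detail:

- We prove a reduction for arbitrary Markov chains (Theorem 3.1). Any guarantee that a post-processing enjoys on independent private blocks, linear in their privacy parameter, carries over to the hidden trajectory. For DP-SGLD the cost is a constant factor. For any chain with a time-uniform last-iterate guarantee it is a logarithmic factor.
- We deduce that all selection rules of bounded depth and all stopping rules of bounded memory have polylogarithmic privacy loss (Theorem 3.2).
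- We prove a converse of the reduction and a matching lower bound for every depth and memory size (Theorems 4.1 and 4.2).

Several ingredients come from earlier work. Trimming an approximate guarantee to a pure one is due to Dwork et al. (2010), and the reduction of private mechanisms to biased coins to Kairouz et al. (2015). Our estimates for coins adapt known arguments on the *coin problem*, for circuits (Boppana, 1997; Cohen et al., 2014; Gopalan et al., 2016; Agrawal, 2020) and for branching programs (Brody & Verbin, 2010; Steinberger, 2013). Our lower bound uses read-once formulas in the manner of O'Donnell & Wimmer (2007) and Amano (2009). Privacy against restricted adversaries was studied in a different form by Chaudhuri et al. (2019). We do not use the log-Sobolev argument of Ryffel et al., which, as Ye & Shokri (2022) point out, is not justified for minibatches.

## 2 Preliminaries

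All spaces are standard Borel. The letters $C$ and $c$ denote large and small universal constants.

**Definition 2.1** (Closeness and differential privacy). We write $P\approx_{\epsilon,\delta}Q$ if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are related in this way on any two datasets that differ in one record.

This relation is preserved by post-processing and by mixing with common weights. Under adaptive composition the parameters add up. We write $R_\alpha$ for the Rényi divergence and use three published results.

**Proposition 2.1** (Conversion; Mironov, 2017). If $R_\alpha(P\|Q)$ and $R_\alpha(Q\|P)$ are at most $\alpha\rho$ for all $\alpha>1$, then $P\approx_{\epsilon,\delta}Q$ with $\epsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.

**Proposition 2.2** (Amplification by iteration; Feldman et al., 2018). Run $\omega_{k+1}=\Psi_k(\omega_k)+\mathcal N(0,s_k^2I_d)$, with $1$-Lipschitz maps $\Psi_k$, from two points at distance $\Delta$. The two final laws satisfy $R_\alpha\le\alpha\Delta^2/(2\sum_ks_k^2)$.

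**Proposition 2.3** (Switching lemma; Håstad, 1986; see O'Donnell, 2014). Take a DNF or CNF formula of width $w$. Leave each variable free independently with probability $p$, and fix the others to uniform values. The restricted function has decision-tree depth at least $r$ with probability at most $(5pw)^r$.

## 3 Privacy analysis of hidden trajectories

Let $\mathcal D=(x_1,\dots,x_n)$ be a dataset and $\mathcal C\subset\mathbb R^d$ a closed convex set. Each loss $\ell(\cdot,x)$ is $\lambda$-strongly convex and $\beta$-smooth on an open convex set containing $\mathcal C$. We assume $\|\nabla\ell(\theta,x)-\nabla\ell(\theta,x')\|\le2L$ on $\mathcal C$, which holds for $L$-Lipschitz losses. From a data-independent $\theta_0$, DP-SGLD runs

$$\theta_{k+1}=\Pi_{\mathcal C}\Big(\theta_k-\frac{\eta_k}{m}\sum_{x\in\mathcal B_k}\nabla\ell(\theta_k,x)+\sqrt{2\eta_k}\,\mathcal N(0,\sigma^2I_d)\Big),\qquad 0\le k<K.$$

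Here $0<\eta_k\le1/\beta$, and the $\mathcal B_k$ are independent uniform batches of $m$ distinct records. We set

$$q=\frac mn,\qquad \mu=\frac{L}{n\sigma\sqrt\lambda},\qquad T=\lambda\sum_{k<K}\eta_k .$$

With full batches, the last iterate has a privacy loss of order $\mu\sqrt{\log(1/\delta)}$. Composition gives $\mu\sqrt{T\log(1/\delta)}$ for the whole trajectory.

We cut the steps at $0=k_0<\dots<k_N=K$, closing a *window* as soon as the sum of $\lambda\eta_k$ over it reaches $1$. This sum lies in $[1,2)$ for a complete window. Only the last window may be incomplete, so $N\le T+1$. The variables $Y_0=\theta_0$ and $Y_t=(\theta_{k_{t-1}},\dots,\theta_{k_t})$ form a Markov chain.

The proof has three steps. We first connect the laws of two Markov chains by hybrids that differ through independent private changes. We then check the hypothesis of this reduction for DP-SGLD. Last, we analyse the independent case with fair coins.

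### 3.1 From Markov chains to independent releases

**Definition 3.1** (Independent pairs and links). Two laws of $(Y_1,\dots,Y_N)$ form an *independent $\gamma$-pair* if both are products over the same partition of $\{1,\dots,N\}$ into intervals, called blocks, and corresponding factors satisfy $\approx_{\gamma,0}$. A *$\gamma$-link* is a mixture of independent $\gamma$-pairs, with the same mixing law on both sides.

By convention, $Y_t$ is a fixed cemetery state for $t>N$. A *bridge* is the conditional law of the interior of a block, given the state before the block and its last state.

**Lemma 3.1** (Exchange of bridges). Fix cut times $t_0<t_1<\cdots$. Let $R^0$ and $R^1$ give the same law to $(Y_t)_{t\le t_0}$. Suppose that under $R^i$, given the past, the block $(Y_t)_{t_{b-1}<t\le t_b}$ has law $B^i_b(Y_{t_{b-1}},\cdot)$. Suppose that $B^0_b(y,\cdot)\approx_{\gamma,\delta}B^1_b(y,\cdot)$ for all $b$ and $y$, with $\gamma\le1$.

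Let $R$ draw the initial segment and the states at the cut times from $R^0$, then fill the blocks independently with the bridges of $B^1_b$. There is a law $\tilde R$ such that $(R^0,\tilde R)$ is a $2\gamma$-link and $\mathrm{TV}(\tilde R,R)\le9N\delta$.

**Theorem 3.1** (Reduction to independent releases). Let $P^0,P^1$ be the laws of two Markov chains with the same initial law and kernels $\kappa^0_t,\kappa^1_t$, $1\le t\le N$. Assume that one of the following holds for all $t,s\ge1$ and all states $y$.

- **(F) Fading.** For some $1\ge\epsilon_1\ge\epsilon_2\ge\cdots$ and all $i_1,\dots,i_{s-1}\in\{0,1\}$,
$$\kappa^0_t\kappa^{i_1}_{t+1}\cdots\kappa^{i_{s-1}}_{t+s-1}(y,\cdot)\approx_{\epsilon_s,\delta_0}\kappa^1_t\kappa^{i_1}_{t+1}\cdots\kappa^{i_{s-1}}_{t+s-1}(y,\cdot).$$
In this case let $\Gamma=8\sum_s\epsilon_s$.
- **(L) Last-iterate privacy.** For some $\epsilon_0\le1/2$,
$$\kappa^0_t\cdots\kappa^0_{t+s-1}(y,\cdot)\approx_{\epsilon_0,\delta_0}\kappa^1_t\cdots\kappa^1_{t+s-1}(y,\cdot).$$
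In this case let $\Gamma=4\epsilon_0\log_2(2N)$.

Then there are laws $P^0=H_0,H_1,\dots,H_I=P^1$ and $\tilde H_1,\dots,\tilde H_I$, with $I\le4N$, such that each $(H_{i-1},\tilde H_i)$ is a $\gamma_i$-link and

$$\sum_i\gamma_i\le\Gamma,\qquad\sum_i\mathrm{TV}(\tilde H_i,H_i)\le36N^2\delta_0 .$$

*Sketch of proof.* Switching one kernel at a time would cost $N\epsilon_1$. Under (F), we instead switch all odd kernels at once, then all even ones. In each switch, every modified step is followed by a common step. One exchange of bridges leaves two chains on a grid twice as coarse, whose kernels are closer because of fading. Repeating this costs a multiple of $\sum_j2^j\epsilon_{2^j}$. Full proofs for this section are in Appendix A.

Chaining the inequalities along the hybrids gives the following.

**Corollary 3.1** (Transfer of guarantees). Let $\mathcal M$ be any randomized map on sequences. Suppose that $\mathcal M(Q)\approx_{A\gamma,\delta}\mathcal M(Q')$ for every $\gamma\le2$ and every independent $\gamma$-pair $(Q,Q')$. In the setting of Theorem 3.1, $\mathcal M(P^0)\approx_{\epsilon,\bar\delta}\mathcal M(P^1)$ with $\epsilon=A\Gamma$ and $\bar\delta=e^{\epsilon}(4N\delta+36N^2\delta_0)$.

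### 3.2 Fading for DP-SGLD

For a parameter $\Lambda\ge1$, we assume that

$$m=n\qquad\text{or}\qquad\lambda\eta_k\le\frac{c\,\min\{q,\;q^2/\mu^2\}}{\Lambda+\log K}\quad\text{for all }k.\tag{1}$$

With minibatches, this asks that the noise of one step dominate the contribution of one record, and that a window contain logarithmically many passes over the data.

**Lemma 3.2** (Fading for DP-SGLD). Assume (1) and $\mu\sqrt\Lambda\le c$. On neighboring datasets, the chains of windows satisfy (F) with $\epsilon_s=C\mu\sqrt\Lambda\,e^{-s}$ and $\delta_0=e^{-5\Lambda}$. In particular $\Gamma\le C\mu\sqrt\Lambda$.

Thus $\Gamma$ has the same order as the privacy loss of a single iterate at level $\delta_0$.

### 3.3 Privacy guarantee for bounded depth and bounded memory

**Definition 3.2** (Observers of order $h$). Let $h\ge1$. An observer of order $h$ is one of the following.

- A *selector of depth $h$ and size $S$* is a circuit with at most $S$ AND and OR gates, unbounded fan-in, free negations and depth $h$. Its inputs are *tests*, that is, arbitrary measurable predicates of at most two windows. It has at most $S$ outputs, labelled by distinct steps $k$, and exactly one of them is true. It releases the corresponding pair $(k,\theta_k)$.
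- A *stopping rule with $h$ states* reads $Y_1,Y_2,\dots$ in order, with a memory in $\{1,\dots,h\}$. As an arbitrary measurable function of $t$, its memory and $Y_t$, it either updates its memory or halts. It halts at $t=N$ at the latest, and releases $t$, its memory and $Y_t$. We set $S=1$.

Observers may be drawn at random, independently of the data.

Given an event $f$ on sequences, choose a partition into intervals and two values for each block. Letting a sign $z_b$ pick the value of block $b$ defines a function $g:\{\pm1\}^B\to\{0,1\}$, which we call a *block restriction* of $f$. We say that $f$ is *$(A,\delta')$-stable* if all its block restrictions satisfy, for uniform $z$,

$$\Big|\mathbb E\Big[g(z)\sum_bz_b\Big]\Big|\le A\,(\mathbb Eg+\delta').$$

**Lemma 3.3** (From coins to links). If $f$ is $(A,\delta')$-stable and $(Q,Q')$ is a $\gamma$-link, then $Q'(f)+\delta'\le e^{2A\gamma}(Q(f)+\delta')$.

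**Lemma 3.4** (Stability of observers). Let $\delta'\le1/2$. Every event about the release of an observer of order $h$ is a disjoint union of at most $SN$ events that are $(A,\delta')$-stable with $A=(C\log(SN/\delta'))^h$.

**Theorem 3.2** (Privacy guarantee for observers of DP-SGLD). Let $\delta\le1/2$ and $\Lambda=\log(2SN/\delta)$, and assume (1). The release of any observer of order $h$ is $(\epsilon,\delta)$-DP with

$$\epsilon=\frac{L}{n\sigma\sqrt\lambda}\,(C\Lambda)^{h+1/2},$$

provided that $\epsilon\le\Lambda$.

The same argument under (L) needs no assumption on the loss.

**Corollary 3.2** (Privacy guarantee from any last-iterate bound). Consider a Markov training algorithm with $K$ steps. Treat each iterate as a window, and let $\delta\le1/2$ and $\Lambda=\log(2SK/\delta)$. Suppose that, from every step and state, each later iterate is $(\epsilon_0,e^{-5\Lambda})$-DP. The release of any observer of order $h$ is then $(\epsilon,\delta)$-DP with $\epsilon=\epsilon_0(C\Lambda)^{h+1}$, provided that $\epsilon\le\Lambda$.

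**Discussion.** By Theorem 3.2, a noise variance $\sigma^2=L^2(C\Lambda)^{2h+1}/(\lambda n^2\epsilon^2)$ suffices. Composition requires $T\log(1/\delta)$ in place of $(C\Lambda)^{2h+1}$. When $S$ and $1/\delta$ are polynomial in $T$, an observer needs order $\Omega(\log T/\log\log T)$ to multiply the privacy loss by a power of $T$. Corollary 3.2 applies, for instance, to convex losses on bounded sets through the bound of Altschuler & Talwar (2022).

## 4 Tightness analysis for hidden trajectories

In this section $\mathcal C=\mathbb R$ and $\ell(\theta,x)=\frac\lambda2\theta^2-x\theta$ with $|x|\le L$. The datasets are $\mathcal D=(0,\dots,0)$ and $\mathcal D'=(L,0,\dots,0)$. We assume $\mu\le1$, and allow any batch size and step sizes that satisfy (1). The integer $M$ exceeds a universal constant. Proofs are in Appendix B.

**Lemma 4.1** (Independent rare tests). Let $0<p\le(\log M)/M$ and $a=\min\{1,\mu\sqrt{\log M}/7\}$. There is one test on each complete window such that these tests are independent on either dataset. Each is true with probability $p$ on $\mathcal D$, and with probability at least $p(1+a)$ on $\mathcal D'$.

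**Theorem 4.1** (Converse of the reduction). Let $T\ge3BM$ and $\gamma\le c\min\{1,\mu\sqrt{\log M}\}$. Let $Q^0_b\approx_{\gamma,0}Q^1_b$ for $b=1,\dots,B$. There are randomized maps, the $b$-th of which reads only the $b$-th group of $M$ windows, whose outputs have joint law $\bigotimes_bQ^0_b$ on $\mathcal D$ and $\bigotimes_bQ^1_b$ on $\mathcal D'$.

Take $B$ and $M$ of order $\sqrt T$, and $1/\delta$ polynomial in $T$. The trajectory reduces to independent releases of level $C\mu\sqrt{\log T}$, and it can simulate polynomially many arbitrary releases of level $c\mu\sqrt{\log T}$. The value of $\Gamma$ in Lemma 3.2 is therefore optimal up to a constant.

**Theorem 4.2** (Lower bound for every order). Let $T\ge3M^h$. There are a selector of depth $h$ and size $M^h$, and a stopping rule with $h$ states, whose releases are not $(\epsilon,\delta)$-DP for

$$\epsilon=\tfrac12\min\{1,\ \mu(c\log M)^{h+1/2}\},\qquad\delta<\frac{\epsilon}{2M}.$$

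With $\mu\ge1/M$, $T=3M^h$ and $\delta=M^{-3}$, we have $\Lambda\le Ch\log M$. For each fixed $h$, Theorem 3.2 is thus tight up to a constant factor in the regime $\epsilon\le1/2$.

## 5 Application to model selection

Suppose that iterates are compared through a public validation score, with ties broken by index. Each comparison is a test. Table 1 lists common rules, all of size polynomial in $K$.

*Table 1. Order of the privacy bound given by Theorem 3.2.*

| Released model | Depth | Bound |
|---|---|---|
| First iterate that passes a test | 1 | $\mu\Lambda^{3/2}$ |
| Best iterate | 1 | $\mu\Lambda^{3/2}$ |
| First iterate that beats its $P$ successors (patience $P$) | 2 | $\mu\Lambda^{5/2}$ |
| Best of several runs, each stopped with patience | 3 | $\mu\Lambda^{7/2}$ |

For the last row, we concatenate the runs. Each starts afresh, so (F) still holds, with $\mu$ the largest value among the runs and $N$ and $K$ the totals. The runs may use different hyperparameters.

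A rule may also consult the private data. Suppose that it is $(\epsilon',0)$-DP for each fixed trajectory, and is a random observer of order $h$ for each fixed dataset. Noisy comparison of accuracies on private data is an example. Changing the dataset first in training and then in the rule shows that the release is $(\epsilon+\epsilon',\delta)$-DP.

## 6 Conclusion

We have reduced the privacy analysis of any computation on a hidden Langevin trajectory to the case of independent releases, and determined the worst-case cost of bounded depth and bounded memory. The constants are not optimized, so the gain over composition appears only for long runs or large searches. We do not know whether the logarithmic factor under (L) is necessary.

## A (Proofs) Privacy analysis of hidden trajectories

### A.1 (Proofs) From Markov chains to independent releases

We fix jointly measurable versions of all densities and bridges.

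**Proof of Lemma 3.1.** Fix $b$ and $y$, and write $B^i=B^i_b(y,\cdot)$. Discard the part of $B^1$ that is singular with respect to $B^0$, and clip the density $dB^1/dB^0$ to $[e^{-\gamma},e^\gamma]$. This removes mass at most $\delta$ and adds mass at most $\delta$. Then move the density linearly towards one end of the interval until the total mass is $1$. We obtain a law $\tilde B$ with

$$e^{-\gamma}\le d\tilde B/dB^0\le e^\gamma,\qquad\mathrm{TV}(\tilde B,B^1)\le3\delta/2 .$$

Let $\nu^0,\nu^1,\tilde\nu$ be the laws of the last state $y'$ of the block, and let $B^0_{y'},B^1_{y'},\tilde B_{y'}$ be the bridges. The density $d\tilde\nu/d\nu^0$ also lies in $[e^{-\gamma},e^\gamma]$, so $\tilde B_{y'}\approx_{2\gamma,0}B^0_{y'}$. Moreover,

$$\int\mathrm{TV}(\tilde B_{y'},B^1_{y'})\,d\nu^0\le e^\gamma\int\mathrm{TV}(\tilde B_{y'},B^1_{y'})\,d\tilde\nu\le e^\gamma\big(\mathrm{TV}(\tilde B,B^1)+\mathrm{TV}(\tilde\nu,\nu^1)\big)\le9\delta .$$

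Define $\tilde R$ as $R$, with the bridges $\tilde B_{y'}$. Given the initial segment and the states at the cut times, $R^0$ and $\tilde R$ form an independent $2\gamma$-pair. At most $N$ blocks meet $\{1,\dots,N\}$. Summing the last display over them gives $\mathrm{TV}(\tilde R,R)\le9N\delta$. ∎

**Proof of Theorem 3.1.** Let $J=\lfloor\log_2N\rfloor+1$, so that $N<2^J\le2N$.

*Case (F).* Call $(Q^0,Q^1)$ a *pair of level $j$* if there are cut times $t_b=t_0+b2^j$ such that:

1. Both laws agree on $(Y_t)_{t\le t_0}$.
2. Under $Q^i$, given the trajectory up to $t_{b-1}$, the state $Y_{t_b}$ has law $G^i_b(Y_{t_{b-1}},\cdot)$. Here $G^i_b$ is the product of $\kappa^i_{t_{b-1}+1}$ and one kernel $\kappa^0_t$ or $\kappa^1_t$ for each later time $t$ of the block. These later factors do not depend on $i$.
3. The interior of each block is then drawn from a kernel that depends only on its two endpoints, and not on $i$.

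The pair $(P^0,P^1)$ has level $0$. In a pair of level $J$, every $G^i_b$ leads to the cemetery, so the two laws are equal.

Let $(Q^0,Q^1)$ have level $j<J$. Let $Q^*$ use $G^1_b$ for odd $b$ and $G^0_b$ for even $b$, with the same initial segment and interior kernels. For the pair $(Q^0,Q^*)$, keep the cut times $t_0,t_2,t_4,\dots$. The laws $Q^*$ and $Q^1$ agree up to $t_1$, and for this pair we keep $t_1,t_3,t_5,\dots$.

Let $(R^0,R^1)$ be either of these two pairs. Each new block consists of two old ones, and the two laws differ only in the kernel $G^i_b$ of the first. The laws of the new block are thus a common post-processing of $G^0_b(y,\cdot)$ and $G^1_b(y,\cdot)$. By (F), they are close with parameters $(\epsilon_{2^j},\delta_0)$.

Lemma 3.1 gives a $2\epsilon_{2^j}$-link $(R^0,\tilde R)$ with $\mathrm{TV}(\tilde R,R)\le9N\delta_0$. The laws $R$ and $R^1$ have the same initial segment and the same bridges. Their transitions between cut times are products of $2^{j+1}$ kernels that differ only in the first factor. Hence $(R,R^1)$ has level $j+1$.

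Each pair of level $j$ is therefore replaced by two links and two pairs of level $j+1$. Level $j$ contributes $2^{j+1}$ links, so there are fewer than $2^{J+1}\le4N$ in all. The total variation errors sum to at most $36N^2\delta_0$. Since $(\epsilon_s)$ is non-increasing,

$$\sum_i\gamma_i\le4\sum_{j\ge0}2^j\epsilon_{2^j}\le8\sum_{s\ge1}\epsilon_s .$$

*Case (L).* Let $H_j$ draw the states at multiples of $2^j$ from $P^0$, and fill the blocks with the bridges of $P^1$. Then $H_0=P^0$ and $H_J=P^1$.

On a block of length $2^{j+1}$, each of $H_j$ and $P^1$ makes two transitions of length $2^j$ and then applies the same bridges. By (L) and composition, the block laws are close with parameters $(2\epsilon_0,2\delta_0)$. Apply Lemma 3.1 with $R^0=H_j$ and $R^1=P^1$, for which $R=H_{j+1}$. We get $J$ links, each with parameter $4\epsilon_0$ and error at most $18N\delta_0$. Finally, $J\le\min\{N,\log_2(2N)\}$. ∎

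### A.2 (Proofs) Fading for DP-SGLD

**Proof of Lemma 3.2.** Let $i_0$ index the differing record. Put $s_k=\sigma\sqrt{2\eta_k}$ and $a_k=2L\eta_k/(ms_k)$. Then $q^2a_k^2=2\mu^2\lambda\eta_k$, and these numbers sum to at most $4\mu^2$ over a window.

*The cases $s=1,2$.* The case $s=2$ follows from $s=1$ by post-processing. If $m=n$, composition of Gaussian mechanisms gives $R_\alpha\le2\alpha\mu^2$ for one window, and Proposition 2.1 concludes.

Let $m<n$. Generate each batch by drawing $m$ indices other than $i_0$, marking one uniformly, and replacing it by $i_0$ with probability $q$. Condition on the drawn and marked indices. Give record $i_0$ the loss $(1-u)\ell(\cdot,x)+u\ell(\cdot,x')$ for $u\in[0,1]$, and let $P_u$ be the law of the unprojected iterates of the window.

Given the past, the next unprojected iterate is a mixture of two Gaussians. Let $z$ be its displacement, in units of $s_k$, from the center of the component that uses $i_0$. With $\varphi$ the standard Gaussian density, $z$ has density $q\varphi(z)+(1-q)\varphi(z+b)$ for some $\|b\|\le a_k\le1$. The derivative in $u$ of the log-density of the iterate is

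$$\zeta_k=w(z)\langle v,z\rangle,\qquad w(z)=\frac{q\varphi(z)}{q\varphi(z)+(1-q)\varphi(z+b)},\qquad\|v\|\le a_k .$$

On the symmetric slab $U=\{|\langle b,z\rangle|\le1\}$ we have $w\le e^{3/2}q\le5q$. Conditionally on the past, for $r\ge1$,

$$\mathbb E[\zeta_k1_U]=q\int_U\langle v,z\rangle\varphi=0,\qquad\mathbb E|\zeta_k1_U|^r\le(5q)^r\int|\langle v,z\rangle|^r\varphi .$$

The $\zeta_k1_U$ are therefore martingale differences, sub-Gaussian with parameter $Cqa_k$. Their sum $X$ over the window is sub-Gaussian with parameter $C\mu$. Outside the slab, the Cauchy–Schwarz inequality and (1) give

$$\mathbb E|\zeta_k1_{U^c}|=q\int_{U^c}|\langle v,z\rangle|\varphi\le2e^{-1/(4a_k^2)}\le\frac{\delta_0}{6K}.$$

With $\epsilon=C\mu\sqrt\Lambda\le1$, every event $E$ thus satisfies

$$|\partial_uP_u(E)|\le\epsilon P_u(E)+\mathbb E(|X|-\epsilon)_++\delta_0/6\le\epsilon P_u(E)+\delta_0/3 .$$

Grönwall's lemma yields $P_0\approx_{\epsilon,\delta_0}P_1$.

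*The case $s\ge3$.* We may assume $t+s-1\le N$, so that windows $t,\dots,t+s-2$ are complete. Use the same batches and noise in both runs during window $t$, and let $\xi_k$ indicate that $\mathcal B_k$ contains $i_0$. A projected gradient step is $(1-\lambda\eta_k)$-Lipschitz, so the runs end this window at distance at most $\frac{2L}m\sum_k\eta_k\xi_k$.

If $m=n$, then $\sum_k\eta_k\xi_k\le2/\lambda$. Otherwise let $\bar\eta=\max_k\eta_k$. Since $e^x-1\le2x$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_k\eta_k\xi_k/\bar\eta\Big)\le\exp\Big(\frac{4q}{\lambda\bar\eta}\Big).$$

By Markov's inequality and (1), $\sum_k\eta_k\xi_k\le5q/\lambda$ except with probability $\delta_0/2$. Outside this event, the distance is at most $10\mu\sigma/\sqrt\lambda$.

Keeping the same coupling for $s-3$ more windows multiplies this bound by $e^{-(s-3)}$. Condition on everything so far and on the batches of window $t+s-2$. Proposition 2.2 shows that the iterates at the end of that window satisfy $R_\alpha\le25\alpha\mu^2e^{-2(s-3)}$. The window $Y_{t+s-1}$ is a common post-processing of this iterate. Apply Proposition 2.1 with $\delta_0/2$, and average over the conditioning. ∎

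### A.3 (Proofs) Bounded depth and bounded memory

**Proof of Lemma 3.3.** The inequality is preserved by mixing, so let $Q=\bigotimes_bQ_b$ and $Q'=\bigotimes_bQ'_b$. Let $\psi_b=\log(dQ'_b/dQ_b)$, $Q^u_b\propto e^{u\psi_b}Q_b$ and $Q^u=\bigotimes_bQ^u_b$. Put $\chi_b=\psi_b-\mathbb E_{Q^u_b}\psi_b$, so that $|\chi_b|\le2\gamma$ and

$$\partial_uQ^u(f)=\mathbb E_{Q^u}\Big[1_f\sum_b\chi_b\Big].$$

For each block, draw two values independently from the probability measures $(1\pm\chi_b/2\gamma)Q^u_b$. They define a random block restriction $g$. Averaging over these values and over uniform signs,

$$\mathbb Eg=Q^u(f),\qquad\mathbb E[gz_b]=\frac{1}{2\gamma}\,\mathbb E_{Q^u}[1_f\chi_b].$$

Hence $\partial_uQ^u(f)\le2A\gamma\,(Q^u(f)+\delta')$. Integrate from $u=0$ to $1$. ∎

**Proof of Lemma 3.4 for selectors.** Split the event according to the selected step. Each of the at most $S$ pieces is the conjunction of one output and one test. In a block restriction, every test depends on at most two signs. Let $g$ be the restricted piece and $g_0$ the restricted output.

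Let $\mathrm{s}_g(z)$ be the number of signs whose flip changes $g(z)$. A pair of points that differ in $z_b$ contributes to $\mathbb E[gz_b]$ only if $g$ differs on them. Therefore

$$\Big|\mathbb E\Big[g\sum_bz_b\Big]\Big|\le\mathbb E[g\,\mathrm s_g]\le\mathbb E[g\,(\mathrm s_{g_0}+2)].\tag{2}$$

Let $r=\lceil\log_2(2SN/\delta')\rceil\ge2$. Apply $h$ successive random restrictions, the first with parameter $1/20$ and the others with parameter $1/(10r)$. A gate of height one is a DNF or CNF of width $2$. A gate whose inputs have decision trees of depth at most $r$ is a DNF or CNF of width $r$. By Proposition 2.3 and a union bound over the gates, the restriction of $g_0$ has decision-tree depth less than $r$, except with probability $S2^{-r}$.

The combined restriction has parameter $p=\frac1{20}(10r)^{1-h}$. Realize it by drawing a uniform $z$ and, independently, the set of free signs. The decision-tree depth of the restriction is at least the number of free signs whose flip changes $g_0(z)$. If $\mathrm s_{g_0}(z)\ge2r/p=4(10r)^h$, this number is binomial with mean at least $2r$, so it is at least $r$ with probability at least $1/2$. Thus

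$$\mathbb P\big(\mathrm s_{g_0}\ge4(10r)^h\big)\le2S2^{-r}\le\delta'/N .$$

Since $\mathrm s_{g_0}\le N$, the right side of (2) is at most $(4(10r)^h+2)\,\mathbb Eg+\delta'$. ∎

**Proof of Lemma 3.4 for stopping rules.** Split the event according to the halting window. Let $\mathcal G_W$ be the class of functions computed by programs of the following kind: they read at most $N$ signs in order, have at most $W$ states before each sign, and accept or reject after the last one. Blocks are intervals, so every block restriction of a piece lies in $\mathcal G_{h+1}$. The extra state records an earlier halt.

Let $\mathcal L(g)=\sum_b|\mathbb E[gz_b]|$ and $r=\lceil\log_2(4N^2/\delta')\rceil$. We prove by induction that

$$\mathcal L(g)\le r^{W-1}\,\mathbb Eg+e_W\quad\text{on }\mathcal G_W,\qquad e_1=0,\quad e_W=r(e_{W-1}+\delta'/2).$$

This suffices, because $e_W\le\delta'r^{W-1}$. If $W=1$, then $g$ depends only on the last sign, and $\mathcal L(g)\le\mathbb Eg$.

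Let $W\ge2$. Order the states of each layer by their acceptance probability $\pi$, breaking ties arbitrarily. If $v^\pm$ are the successors of a state $v$ that reads $z_b$, then

$$\mathbb E[gz_b]=\frac12\sum_v\mathbb P(\text{reach }v)\,\big(\pi(v^+)-\pi(v^-)\big).$$

Swap the two edge labels at $v$ whenever $v^+$ is below $v^-$. This preserves all probabilities of reaching and accepting, and does not decrease $\mathcal L(g)$.

Call a sign *active* if its two transition maps now differ. Inactive signs contribute nothing to $\mathcal L(g)$. For an active sign, one of the two maps has an image of size less than $W$. Otherwise both would be bijections with $v^+\ge v^-$ for every $v$, and so they would be equal.

Split the active signs into $r$ classes according to their rank modulo $r$. For a given class, fix all other signs at random, and call the resulting function $g'$. Between two consecutive free signs lie $r-1$ fixed active ones. Except with probability $2^{1-r}$, one of them selects a map with an image of size less than $W$. Only one state is reachable before the first free sign. Hence $g'\in\mathcal G_{W-1}$ except with probability $N2^{1-r}$, and $\mathcal L(g')\le N$ always.

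For a free sign, $\mathbb E[gz_b]$ is the average of $\mathbb E[g'z_b]$. Each class therefore contributes at most

$$\mathbb E\,\mathcal L(g')\le r^{W-2}\,\mathbb Eg+e_{W-1}+N^22^{1-r}$$

to $\mathcal L(g)$. Since $N^22^{1-r}\le\delta'/2$, summing over the $r$ classes completes the induction. ∎

**Proof of Theorem 3.2 and Corollary 3.2.** Condition on the randomness of the observer. Take $\delta'=e^{-3\Lambda}$ and $\delta_0=e^{-5\Lambda}$. For $C$ large enough, $\epsilon\le\Lambda$ forces $\mu\sqrt\Lambda\le c$ in the theorem and $\epsilon_0\le1/2$ in the corollary. Theorem 3.1 thus applies, with $\Gamma\le C\mu\sqrt\Lambda$ by Lemma 3.2 in the first case, and $\Gamma\le C\epsilon_0\Lambda$ in the second.

Lemma 3.4 gives $A\le(C\Lambda)^h$, so $2A\Gamma\le\epsilon$ once the constant in $\epsilon$ is large enough. For each piece $f$, applying Lemma 3.3 along the hybrids gives

$$P^1(f)\le e^{\epsilon}\big(P^0(f)+\delta'+36N^2\delta_0\big).$$

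There are at most $SN=\delta e^\Lambda/2$ pieces. We also have $e^\epsilon\le e^\Lambda$ and $4\le4N\le e^\Lambda$. The additive terms therefore sum to at most $\frac\delta2(1+\frac{36}{16})e^{-\Lambda}\le\delta$. Exchanging the two datasets gives the other inequality. ∎

## B (Proofs) Tightness analysis for hidden trajectories

**Proof of Lemma 4.1.** Fix a complete window $t$, over whose steps all sums and products are taken. Put

$$\pi=\prod_k(1-\lambda\eta_k)\le e^{-1},\qquad\pi_k=\prod_{j>k}(1-\lambda\eta_j),\qquad s^2=2\sigma^2\sum_k\eta_k\pi_k^2 .$$

Telescoping gives $\lambda\sum_k\eta_k\pi_k=1-\pi$, so $s^2\le2\sigma^2/\lambda$.

The variable $V_t=(\theta_{k_t}-\pi\theta_{k_{t-1}})/s$ depends only on the noise and batches of window $t$. The $V_t$ are thus independent. On $\mathcal D$, $V_t$ is a standard Gaussian. On $\mathcal D'$, it is a standard Gaussian plus the independent shift

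$$\Delta=\sum_k\alpha_k\xi_k,\qquad\alpha_k=\frac{L\eta_k\pi_k}{ms},\qquad\mathbb E\Delta=\frac{L(1-\pi)}{n\lambda s}\ge\frac\mu3 ,$$

with $\xi_k$ as in Appendix A.2. If $m=n$, the shift is deterministic. Otherwise $\alpha_k\le a_k/2\le1$ by (1), so $\mathbb Ee^{-\alpha_k\xi_k}\le e^{-q\alpha_k/2}$. In both cases,

$$\mathbb E\min\{\Delta,1\}\ge1-\mathbb Ee^{-\Delta}\ge1-e^{-\mu/6}\ge\mu/7 .$$

Let $\bar\Phi$ be the Gaussian tail function, and choose $\tau$ with $\bar\Phi(\tau)=p$. For large $M$ we have $\tau\ge\sqrt{\log M}\ge1$. The test is $V_t>\tau$. Since $\varphi(\tau)\ge\tau\bar\Phi(\tau)$, its probability on $\mathcal D'$ is

$$\mathbb E\,\bar\Phi(\tau-\Delta)\ge p+\varphi(\tau)\,\mathbb E\min\{\Delta,1\}\ge p\,(1+\mu\tau/7).\qquad∎$$

**Proof of Theorem 4.1.** There are more than $(T-1)/2\ge BM$ complete windows. Use Lemma 4.1 with $p=1/M$, and take the OR of the $M$ tests of each group. These bits are independent. For group $b$, let $p_0$ and $p_1$ be the probabilities that the bit equals $1$ on $\mathcal D$ and on $\mathcal D'$. Then

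$$p_1-p_0\ge(1-1/M)^M(1-e^{-a})\ge a/8 .$$

For $c$ small enough, $|Q^1_b-Q^0_b|\le(e^\gamma-1)Q^0_b\le(p_1-p_0)Q^0_b$ as measures. For $i\in\{0,1\}$, the measure

$$U_i=Q^0_b+\frac{i-p_0}{p_1-p_0}\,(Q^1_b-Q^0_b)$$

is therefore a probability measure. Output a sample of $U_i$ when the bit equals $i$. Its law is $Q^0_b$ on $\mathcal D$ and $Q^1_b$ on $\mathcal D'$. ∎

**Proof of Theorem 4.2.** Let $p$ solve $(1-p)^M=p$. Then $1/M\le p\le(\log M)/M$, and $\omega=\log(1/p)\ge\frac12\log M$. Place the first $M^h$ tests of Lemma 4.1, in order, at the leaves of a complete $M$-ary tree of NOR gates of depth $h$. On $\mathcal D$, every node is true with probability $p$.

On $\mathcal D'$, the inputs of each gate are still independent. The function $\psi(x)=-M\log(1-x)$ is increasing and convex, with $\psi(0)=0$ and $\psi(p)=\omega$. For $r\in[0,1]$, this gives two implications.

- If all inputs are true with probability at least $pe^r$, the gate is true with probability at most $e^{-\omega e^r}\le pe^{-\omega r}$.
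- If all inputs are true with probability at most $pe^{-r}$, the gate is true with probability at least $e^{-\omega e^{-r}}\ge pe^{\omega r/2}$.

Each level thus reverses the sign of the logarithmic gap, and raises its size from $r$ to at least $\min\{1,\omega r/2\}$. At the leaves the gap is at least $a/2$. At the root it is at least

$$\min\{1,(\omega/2)^ha/2\}\ge2\epsilon .$$

The larger of the two probabilities of the root is at least $1/M$. If its value were $(\epsilon,\delta)$-DP, we would have $\delta\ge(1-e^{-\epsilon})/M\ge\epsilon/(2M)$, a contradiction.

It remains to reveal the root. The selector releases step $K$ if the root is true, and step $0$ otherwise.

The stopping rule reads the leaves in order. It remembers the height of the highest ancestor of the next leaf that already has a true child, or that there is no such ancestor. That ancestor is false, and the rest of its subtree is irrelevant, so this memory suffices to evaluate the tree. The rule halts as soon as the root has a true child, and otherwise runs to the last window, which comes after window $M^h$. Its states are "none" and the heights $1,\dots,h-1$, and its halting time reveals the root. ∎
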